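# UNIFORM SMOOTHNESS CANNOT BE OMITTED FROM THE THEOREM ON SEPARATION OF TOUCHING SETS BY A SPHERE

Claude

*Autonomous unpublished manuscript*

UDC 517.982.252

ABSTRACT. Ivanov and Lopushanski proved that, in a uniformly convex and uniformly smooth Banach space, a sphere separates a closed uniformly $R$-prox-regular set from any closed convex summand of a ball of radius $r<R$ whose interior is nonempty and misses that set. We show that uniform smoothness cannot be replaced by infinite differentiability of the norm, however small $r/R$ may be. The example is a renorming of $\ell_2$ that is arbitrarily close to the Hilbert norm and has convexity modulus of second order. The prox-regular set is the epigraph of a Lipschitz function. At the point of contact it has no nonzero proximal normal, and its contingent cone is nonconvex. For a second uniformly convex norm, which is not smooth, the same set is a Chebyshev sun, and separation still fails.

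## 1. Introduction

A convex set with nonempty interior has a supporting hyperplane at every boundary point, whatever the norm. Hence convex bodies that touch can be separated just as well as convex bodies that lie apart. For prox-regular sets, spheres take the place of hyperplanes. The known separation theorem then requires uniform smoothness of the space for touching sets, but not for sets that lie apart. We show that this difference cannot be removed.

Let $E$ be a real Banach space. We write $\mathfrak B_r(c)$ for the closed ball with center $c$ and radius $r$, and put $\mathfrak B_r=\mathfrak B_r(0)$. The *support function* of $M\subset E$ is $s(\xi,M)=\sup_{a\in M}\langle\xi,a\rangle$. A set $C$ is a *summand* of $M$ if $C+C'=M$ for some set $C'$. The moduli of convexity and smoothness of $E$ are denoted by $\delta_E$ and $\beta_E$. Uniform smoothness means that $\beta_E(t)/t\to0$ as $t\to+0$.

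Let $P(x,A)$ be the set of points of $A$ nearest to $x$. The *cone of proximal normals* to $A$ at $a\in A$ is
$$N(a,A)=\{v\in E:\ a\in P(a+tv,A)\text{ for some }t>0\}.$$
A set $A$ is *uniformly $R$-prox-regular* if $P(a+Rv,A)=\{a\}$ whenever $a\in A$, $v\in N(a,A)$, and $\|v\|<1$. It is a *Chebyshev sun* if every $x\notin A$ has a unique nearest point $a\in A$, and $a$ is nearest to all points of the ray from $a$ through $x$. The *contingent cone* $T(a,A)$ consists of the limits of sequences $(a_k-a)/t_k$ with $a_k\in A$ and $t_k\to+0$.

Prox-regularity goes back to H. Federer [6], J.-P. Vial [13], and F. Clarke, R. Stern, and P. Wolenski [5]. In Banach spaces it was studied by F. Bernard, L. Thibault, and N. Zlateva [3, 4]. Theorems on separation by a sphere were proved by G. E. Ivanov [7] in Hilbert space, and by M. V. Balashov and G. E. Ivanov [1] for Vial-weakly convex sets in Banach spaces. Our starting point is the following result of G. E. Ivanov and M. S. Lopushanski.

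**Theorem 1.1** ([8, Theorems 2.1 and 3.1]). *Let $E$ be uniformly convex and $0<r<R$. Let $A$ be closed and uniformly $R$-prox-regular, and let $C$ be a closed convex summand of $\mathfrak B_r$. Suppose that either*

(a) *the distance between $A$ and $C$ is positive, or*

(b) *$\operatorname{int}C\ne\emptyset$, $A\cap\operatorname{int}C=\emptyset$, and $E$ is uniformly smooth.*

*Then, for some $a,c\in E$,*
$$\operatorname{int}C\subset\operatorname{int}\mathfrak B_r(c)\subset\operatorname{int}\mathfrak B_R(a)\subset E\setminus A.$$

In [8] this is proved for quasiballs, which may be unbounded. In that setting the case of touching sets carries two additional hypotheses: quasiboundedness of $A$, which is automatic for balls, and bounded uniform smoothness. The first cannot be dropped [8, Remark 3.10]. To our knowledge, the corresponding question for the second has not been settled. Smoothness enters the proof through the convexity of $T(a,A)$ and the passage from this cone to proximal normals [8, Lemmas 6.1 and 6.7]. For related theorems on normal and tangential regularity, see [4, 11]. Both steps, and the conclusion itself, fail in our example.

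## 2. Theorems on Nonseparability

**Theorem 2.1** (on nonseparability in a smooth space). *Let $E$ be a separable infinite-dimensional Hilbert space with norm $|\cdot|$, and let $\varepsilon\in(0,1)$. There exist a norm $\|\cdot\|$ on $E$, a closed set $A$, and a closed convex set $C$ with the following properties in $(E,\|\cdot\|)$:*

1. *$\|a\|\le|a|\le(1+\varepsilon)\|a\|$ for all $a\in E$, and $\delta_E(t)\ge c_0t^2$ for some $c_0>0$;*
2. *the norm is of class $C^\infty$ on $E\setminus\{0\}$;*
3. *$A$ is uniformly $1$-prox-regular and is the epigraph of a Lipschitz function on a closed hyperplane;*
4. *$C$ is a summand of $\mathfrak B_1$, $\operatorname{int}C\neq\emptyset$, and $RA\cap rC=\{0\}$ for all $r,R>0$;*
5. *$N(0,A)=\{0\}$, and the cone $T(0,A)$ is nonconvex.*

*Consequently, for all $0<r<R$, the sets $RA$ and $rC$ satisfy every hypothesis of Theorem 1.1(b) except uniform smoothness, but no ball $\mathfrak B$ of any radius satisfies $\operatorname{int}rC\subset\operatorname{int}\mathfrak B\subset E\setminus RA$.*

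**Theorem 2.2** (on nonseparability for a sun). *The sets $A$ and $C$ can be chosen so that properties (1), (4), and (5) also hold for a second norm, in which $A$ is uniformly $R$-prox-regular for every $R>0$. In this norm $A$ is a Chebyshev sun, and its boundary point $0$ is not nearest to any point outside $A$.*

The second norm cannot be smooth, since suns in smooth spaces are convex (see [14]).

**Remark 2.1.** Property (1) gives $\beta_E(t)\le(1+\varepsilon)\sqrt{1+t^2}-1\le\varepsilon+t^2$. As $\beta_E(t)/t$ is nondecreasing, its limit at $0$ is at most $2\sqrt\varepsilon$. Thus the condition $\lim_{t\to+0}\beta_E(t)/t=0$ in Theorem 1.1(b) cannot be replaced by any fixed positive upper bound for this limit.

**Remark 2.2.** No uniformly convex example exists in finite dimension. Indeed, shrink $C$ toward an interior point, apply Theorem 1.1(a), and pass to a convergent subsequence of the centers.

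The idea of the construction is as follows. We give the unit sphere an infinite-dimensional curved ridge, at each point of which the ball has many supporting functionals. The normals of $A$ at the $n$th scale around $0$ lie near a convex set $L_n$ of such functionals. The sets $L_n$ are not nested. However, the sets of ridge points that they support are nested, and this is enough to make $A$ prox-regular. These nested sets have empty intersection, so no ball touches $A$ at $0$. Finally, we round the ridge off very slightly to obtain a smooth norm.

## 3. Auxiliary Results

Let $\{e_n\}_{n\ge1}$ be the standard basis of $\ell_2$. Let $\mathcal S$ be the Hilbert space of real matrices $S=(S_{ik})$ with $\sum S_{ik}^2<\infty$, and write $(u\otimes v)_{ik}=u_iv_k$. We realize $E$ as
$$E=X\times\mathbb R,\qquad X=\ell_2\times\mathcal S\times\mathbb R.$$
All Hilbert norms are denoted by $|\cdot|$, the symbol $\operatorname{dist}$ refers to them, and Hilbert spaces are identified with their duals. Fix $\kappa=10^{-4}$ and a number $K\ge100$ with $161/K^2\le\varepsilon$. For $p=(u,S,y)\in X$, put $\hat p=(p,K)\in E$ and
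$$G(p)=\sup_{z\in\ell_2,\ |z|\le1}\bigl(\langle u,z\rangle-\kappa\langle Sz,z\rangle\bigr),\qquad \Gamma_p(z)=u-\kappa(S+S^*)z.$$
The function $G$ is convex and $(1+\kappa)$-Lipschitz, and $\bigl|G(p)-|u|\bigr|\le\kappa|S|$. Let
$$U=\{p\in X:\ |u|>8\kappa|S|\}.$$

**Lemma 3.1.** *For $p\in U$ there is a unique unit vector $z=z(p)$ such that $\Gamma_p(z)$ is a positive multiple of $z$. The maps $z(\cdot)$ and $G$ are of class $C^\infty$ on $U$, and*
$$\|z'(p)\|\le3/|u|,\qquad\nabla G(p)=(z,-\kappa z\otimes z,0).\tag{3.1}$$
*If $p,p'\in U$ and $z(p)=z(p')$, then $\delta\mapsto G(p+\delta(p'-p))$ is affine near $\delta=0$.*

*Proof.* For $|z|\le1$ we have $|\Gamma_p(z)|>3|u|/4$. Hence the derivative of $z\mapsto\Gamma_p(z)/|\Gamma_p(z)|$ has norm at most $1/3$ on the unit ball. This map therefore has a unique fixed point $z(p)$. By the implicit function theorem, $z(\cdot)$ is smooth and
$$\|z'(p)\|\le\frac32\cdot\frac4{3|u|}\sqrt{1+4\kappa^2}\le\frac3{|u|}.$$
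If $z=z(p)$ is replaced by $\tilde z$ with $|\tilde z|\le1$, the expression defining $G$ changes by
$$|\Gamma_p(z)|\langle z,\tilde z-z\rangle-\kappa\langle S(\tilde z-z),\tilde z-z\rangle\le-\bigl(\tfrac12|\Gamma_p(z)|-\kappa|S|\bigr)|\tilde z-z|^2\le0.$$
So the supremum is attained at $z(p)$. This gives the smoothness of $G$ and the formula for its gradient. Finally, $\Gamma_p(z)$ is linear in $p$, whence $z(p+\delta(p'-p))=z(p)$ for small $|\delta|$. $\square$

Define affine maps $\pi_n:\ell_2\to X$ by
$$\pi_n(v)=(v+\kappa e_n,\ e_n\otimes v,\ (-1)^n\kappa).$$
Consider the weakly compact convex sets
$$V_n=\{v\in\ell_2:\ |v|\le1,\ v_k\ge0\text{ for all }k,\ v_k=0\text{ for }k<n\},$$
$$L_n=\pi_n(V_n),\qquad L_{n,\theta}=(1-\theta)L_n+\theta L_{n+1},\quad\theta\in[0,1].$$
Let $L$ be the union of all the $L_{n,\theta}$, and let $O=\{p:\operatorname{dist}(p,L)<\kappa/16\}$.

**Lemma 3.2.**

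1. *For every unit vector $v\in\ell_2$ we have $\pi_n(v)\in U$, $|\pi_n(v)|<2$, and $z(\pi_n(v))=v$.*
2. *If $p=(u,S,y)\in L_{n,\theta}$, then $p\in U$, $z(p)\in V_n$, and*
$$|S|^2+\kappa^2/2\le|u|^2\le(1+\kappa)^2,\qquad|p|^2\le3|u|^2<4.\tag{3.2}$$
3. *$O\subset U$, and on $O$ we have $|p|<3$ and $\|z'(p)\|\le6/\kappa$.*

*Proof.* Direct calculation gives
$$\Gamma_{\pi_n(v)}(z)=(1-\kappa z_n)v+\kappa(1-\langle v,z\rangle)e_n.\tag{3.3}$$
If $|v|=1$, then the components of $\pi_n(v)$ satisfy $1-\kappa\le|u|\le1+\kappa$ and $|S|=1$. Together with (3.3) for $z=v$, this proves (1).

Let $p=(1-\theta)\pi_n(v)+\theta\pi_{n+1}(v')$, where $v\in V_n$ and $v'\in V_{n+1}$. The four summands of $u$ have nonnegative coordinates. Hence
$$|u|^2\ge(1-\theta)^2(|v|^2+\kappa^2)+\theta^2(|v'|^2+\kappa^2)\ge|S|^2+\kappa^2/2.$$
Since $|u|\le1+\kappa$ and $|y|\le\kappa$, we obtain (3.2) and $p\in U$. By (3.3) and linearity, for $|z|\le1$ the coordinates of $\Gamma_p(z)$ are nonnegative, and those with index less than $n$ vanish. Thus $z(p)\in V_n$.

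By (3.2), on $O$ we have $|u|>\kappa/2$, $|S|<2|u|$, and $|p|<3$. Now (3) follows from (3.1). $\square$

**Lemma 3.3.** *There exist a convex $C^\infty$ function $H_0:X\to\mathbb R$ with bounded second derivative and a closed set $\Sigma\subset\{p:|p|<18,\ u\ne0\}$ such that:*

1. *$|\hat p|\le H_0(p)\le|\hat p|+160/K$ on $X$, and $H_0(p)=|\hat p|$ outside $\Sigma$;*
2. *$H_0-(8/K)G$ is constant on $O$.*

*Proof.* We use the standard regularized maximum. Take a convex $C^\infty$ function $\mu$ with $\mu(\sigma)=\max\{\sigma,0\}$ for $|\sigma|\ge\kappa/8$. Put
$$\Theta(p)=\frac\kappa4+\frac K8(|\hat p|-K),\qquad H_0(p)=|\hat p|+\frac8K\,\mu\bigl(G(p)-\Theta(p)\bigr),$$
and let $\Sigma=\{G-\Theta\ge-\kappa/8\}$. Up to an additive constant, $(K/8)H_0$ equals $\Theta+\mu(G-\Theta)$. This expression is convex in the pair $(\Theta,G)$ and nondecreasing in each entry. So $H_0$ is convex.

We have
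$$\Theta(p)-\frac\kappa4=\frac{K|p|^2}{8(|\hat p|+K)}\le\frac{|p|^2}{16}.$$
The left side is at least $|p|^2/17$ for $|p|\le18$. By convexity, it is at least $18|p|/17>G(p)$ for $|p|\ge18$. Thus on $\Sigma$ we have $|p|<18$ and
$$|u|+\kappa|S|\ge\frac\kappa8+\frac{|p|^2}{17}\ge|p|\sqrt{\kappa/34}\ge17\kappa|S|.$$
It follows that $|u|\ge16\kappa|S|$ and $|u|\ge\kappa/9$ on $\Sigma$. In particular, $\Sigma\subset U$, and Lemma 3.1 shows that $H_0$ is smooth with bounded second derivative. As $G\le19$ on $\Sigma$, assertion (1) follows.

By (3.2), on $L$ we have $\Theta\le0.55|u|$ and $G\ge0.99|u|$, so that $G-\Theta>\kappa/4$. The function $G-\Theta$ is $2$-Lipschitz on $\{|p|\le3\}$. Hence $G-\Theta>\kappa/8$ on $O$, which gives (2). $\square$

## 4. Construction of the Set $A$

Fix a nondecreasing $C^\infty$ function $\vartheta:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. For $\tau\in[n,n+1]$, $n\ge1$, put
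$$\theta=\vartheta(\tau-n),\qquad L(\tau)=L_{n,\theta},\qquad d(\tau,p)=\operatorname{dist}^2(p,L(\tau)).$$
We write $\theta'$ for $\vartheta'(\tau-n)$. At $\tau=1$, derivatives and increments in $\tau$ are one-sided.

**Lemma 4.1.** *There is an increasing $C^\infty$ function $\omega:[1,\infty)\to[1,\infty)$ tending to infinity such that the function*
$$g(\tau,p)=\omega(\tau)d(\tau,p)+|p|^2/36-1$$
*has the following properties:*

1. *$g$ is of class $C^1$, and its gradient is Lipschitz on bounded sets;*
2. *if $g(\tau,p)\le1/2$, then $d(\tau,p)\le3/(2\omega(\tau))$ and $p\in O$;*
3. *if $|g(\tau,p)|\le1/2$, there is a vector $w=w(\tau,p)\in X$ such that $\delta\mapsto G(p+\delta w)$ is affine near $0$ and*
$$\partial_\tau g+\langle\nabla_pg,w\rangle\ge1.\tag{4.1}$$

*The vectors $w$ are uniformly bounded when $\tau$ ranges over a bounded set.*

*Proof.* Fix $n$ and let $D(\theta,p)=\operatorname{dist}^2(p,L_{n,\theta})$. The set $\{(\theta,l):l\in L_{n,\theta}\}$ is convex, so $D$ is convex. Also,
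$$D(\theta,p)=\inf\{|p-l_0-\theta(l_1-l_0)|^2:\ l_0\in L_n,\ l_1\in L_{n+1}\}.$$
Since $|l_1-l_0|\le4$, the function $D-17(\theta^2+|p|^2)$ is concave. A continuous function with these two properties has a Lipschitz gradient on $(0,1)\times X$. (Compare [9]: mollifications of its finite-dimensional restrictions have Hessians between $0$ and $34I$.) The gradient extends to $[0,1]\times X$. Since $L(\tau)$ is constant near each integer, (1) holds for every smooth $\omega$.

Put $\Lambda=9/\kappa$, $q=4\Lambda+8$, and $\omega(1)=400/\kappa^2$. Given $\omega(n)$, choose $\theta_n\in(0,1)$ so that
$$\frac q{2\theta_n}\ge16\bigl(2^q\exp(4)\,\omega(n)\bigr)^{1/2}.\tag{4.2}$$
On $[n,n+1]$ set
$$\omega(\tau)=\omega(n)\exp(4(\tau-n))\,(1+\theta/\theta_n)^q.$$
Then $\omega$ is smooth and
$$\frac{\omega'}\omega=4+\frac{q\theta'}{\theta+\theta_n}.\tag{4.3}$$
If $g\le1/2$, then $d\le3/(2\omega)<(\kappa/16)^2$, which proves (2).

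Now let $|g|\le1/2$. Since $|p|<3$, we have $\omega d\ge1/4$.

(a) Suppose that $\theta'=0$ or $\theta\le\theta_n$. Take $w=0$. The function $\sqrt D$ is $4$-Lipschitz in $\theta$. Using (4.2), we get
$$|\partial_\tau d|\le8\theta'\sqrt d\le16\theta'\sqrt\omega\,d\le\frac{q\theta'}{\theta+\theta_n}\,d.$$
By (4.3), $\partial_\tau g\ge4\omega d\ge1$.

(b) Suppose that $\theta'>0$ and $\theta>\theta_n$. Then $\theta<1$. Put
$$p'=\pi_n(z(p)),\qquad w=\frac{\theta'}\theta\,(p-p').$$
By Lemmas 3.1 and 3.2, $G(p+\delta w)$ is affine near $\delta=0$, and $|w|\le5\theta'/\theta\le5\theta'/\theta_n$.

Let $l$ be the point of $L_{n,\theta}$ nearest to $p$, and let $l'=\pi_n(z(l))$. Lemma 3.2 gives $l'\in L_n$ and
$$|p'-l'|=\sqrt2\,|z(p)-z(l)|\le\Lambda|p-l|.$$
For $\delta\in[0,1]$, the point $(1-\delta)l+\delta l'$ belongs to $L_{n,(1-\delta)\theta}$. Therefore
$$D\bigl((1-\delta)\theta,\ (1-\delta)p+\delta p'\bigr)\le(1+\Lambda\delta)^2D(\theta,p).$$
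Differentiating at $\delta=0$ and multiplying by $-\theta'/\theta$, we obtain
$$\partial_\tau d+\langle\nabla_pd,w\rangle\ge-2\Lambda\frac{\theta'}\theta\,d.$$
Moreover,
$$\frac{\langle p,w\rangle}{18}\ge-\frac{\theta'}\theta\ge-4\omega d\,\frac{\theta'}\theta,\qquad\frac{\omega'}\omega\ge4+(2\Lambda+4)\frac{\theta'}\theta.$$
Hence the left side of (4.1) is at least $4\omega d\ge1$. $\square$

Let $Q=\{p\in X:|p|\le20\}$. Choose a continuous nondecreasing function $B(\tau)\ge1$ that bounds, on $[1,\tau+1]\times Q$, the quantities $\omega$, $|g|$, $|\nabla g|$, $|w|$, and the Lipschitz constant of $\nabla g$. Define
$$\nu(\tau)=\frac18\int_\tau^\infty\frac{\exp(-\sigma)}{B(\sigma+1)^3}\,d\sigma,\qquad t(\tau)=\exp\Bigl(-\int_1^\tau\frac{d\sigma}{\nu(\sigma)}\Bigr),\qquad b(\tau,p)=t(\tau)g(\tau,p).$$

**Lemma 4.2.** *We have $t(\tau)B(\tau)\to0$ as $\tau\to\infty$. If $p\in Q$ and $\partial_\tau b(\tau,p)=0$, then $|g(\tau,p)|\le1/2$ and, for $w=w(\tau,p)$ and $\delta\to0$,*
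$$b(\tau+\delta,p+\delta w/2)\le b(\tau,p)+\delta\langle\nabla_pb(\tau,p),w/2\rangle-2t(\tau)\delta^2+o(\delta^2).\tag{4.4}$$

*Proof.* Both $\nu(\tau)$ and $|\nu'(\tau)|$ are at most $1/(8B(\tau+1)^3)$. For $\tau\ge2$ this gives $\int_1^\tau d\sigma/\nu\ge\tau-2+8B(\tau)^3$, and so $tB\le\exp(2-\tau)$.

The equality $\partial_\tau b=0$ means that $g=\nu\,\partial_\tau g$. Thus $|g|\le1/8$, and $p\in O\subset\operatorname{int}Q$. By Taylor's formula,
$$t(\tau+\delta)=t\Bigl(1-\frac\delta\nu+\frac{1+\nu'}{2\nu^2}\,\delta^2\Bigr)+o(\delta^2),$$
$$g(\tau+\delta,p+\delta w/2)\le g+\delta\bigl(\partial_\tau g+\langle\nabla_pg,w/2\rangle\bigr)+B^3\delta^2.$$
Multiply these relations and substitute $g=\nu\,\partial_\tau g$. The linear term is the one in (4.4). By (4.1), the coefficient of $\delta^2$ is
$$\frac t{2\nu}\bigl(-\partial_\tau g-\langle\nabla_pg,w\rangle+\nu'\partial_\tau g+2\nu B^3\bigr)\le\frac t{2\nu}\Bigl(-1+\frac18+\frac14\Bigr)\le-2t.\qquad\square$$

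Put $b(\infty,p)=0$. By Lemma 4.2, $b(\tau,\cdot)$ depends continuously on $\tau\in[1,\infty]$ in the uniform norm on $Q$. For $a=(x,\lambda)\in X\times\mathbb R$ define
$$\varphi_\tau(a)=\min_{p\in Q}\bigl(\langle\hat p,a\rangle+b(\tau,p)\bigr),\qquad\varphi(a)=\max_{\tau\in[1,\infty]}\varphi_\tau(a),\qquad A=\{a:\varphi(a)\ge0\}.$$
Then $\varphi(x,\lambda)=K(\lambda-\alpha(x))$, where $\alpha$ is a $(20/K)$-Lipschitz function on $X$. Thus $A$ is the epigraph of $\alpha$. Let $j=(0,0,1)\in X$.

**Lemma 4.3.**

1. *$\alpha(0)=0$.*
2. *If $a\in\partial A$ and $a\ne0$, then $\varphi_\tau(a)=0$ for some finite $\tau$.*
3. *The cone $T(0,A)$ contains the two vectors $(\pm j,-\kappa/K)$, but not their midpoint.*

*Proof.* Since $g(\tau,\cdot)<0$ on $L(\tau)$, we have $\varphi_\tau(0)<0=\varphi_\infty(0)$ for finite $\tau$. This proves (1).

The function $\gamma=2t\sqrt\omega$ is continuous and positive, and it tends to $0$ by Lemma 4.2. Let $|x|=\gamma(\tau)$. If $p\in Q$ is at distance $\rho$ from $L(\tau)$, then
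$$\langle p,x\rangle+b(\tau,p)\ge\min_{l\in L(\tau)}\langle l,x\rangle-\rho|x|+t\omega\rho^2-t\ge\min_{l\in L(\tau)}\langle l,x\rangle-2t.$$
Consequently,
$$K\alpha(x)\le-\min_{l\in L(\tau)}\langle l,x\rangle+\frac{|x|}{\sqrt{\omega(\tau)}}\qquad\text{for }|x|=\gamma(\tau).\tag{4.5}$$
In particular, $K\alpha(x)\le3|x|$ near $0$. The Lipschitz condition then gives $K\alpha(x)<20|x|$ for all $x\ne0$. Since $\varphi_\infty(x,\lambda)=K\lambda-20|x|$, we have $\varphi_\infty(a)<0=\varphi(a)$ for $a\in\partial A\setminus\{0\}$. This proves (2).

For $x_n=(-1)^n\gamma(n)j$, inequality (4.5) reads
$$K\alpha(x_n)\le\bigl(-\kappa+\omega(n)^{-1/2}\bigr)\gamma(n).$$
Even and odd $n$ yield the two vectors in (3). Their midpoint lies outside the closed cone $\{(x,\lambda):K\lambda\ge-20|x|\}$, which contains $A$. $\square$

## 5. Construction of the Norms and of the Set $C$

We call a symmetric operator *positive definite* if it is bounded below by a positive multiple of the identity.

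**Lemma 5.1.** *There is a $C^\infty$ function $\Psi:X\to[0,1/K]$ with bounded second derivative, vanishing for $|p|\ge19$, such that:*

1. *the Hessian of $H_1=H_0+\Psi$ is positive definite at each point;*
2. *$\|\Psi''(p)\|\le t(\tau)/B(\tau)^2$ whenever $g(\tau,p)\le1/2$;*
3. *$\sup\{|\nabla\Psi(p)|:g(\tau,p)\le1/2\}\to0$ as $\tau\to\infty$.*

*Proof.* Take a convex $C^\infty$ function $\chi$ that vanishes on $(-\infty,0]$ and has $\chi'>0$ on $(0,\infty)$. Take also a $C^\infty$ function $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,18^2]$ and to $0$ on $[19^2,\infty)$. Let $\Pi_k$ be the orthogonal projection of $X$ onto the first $k$ coordinates of $u$. Put
$$\psi_k(p)=\zeta(|p|^2)\,\chi\Bigl(|\Pi_kp|^2+\frac{|p|^2-10}k\Bigr).$$
Choose $\tau_k\ge k+1$ with $\omega(\tau_k)\ge2k$. Suppose that $\tau\ge\tau_k$ and $g(\tau,p)\le1/2$. Since $\Pi_k$ vanishes on $L(\tau)$, we have $|\Pi_kp|^2\le d(\tau,p)<1/k$. Also $|p|<3$. Hence $\psi_k$ vanishes near $p$.

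Choose $\eta_k>0$ so that the derivatives of $\eta_k\psi_k$ of orders $0,\dots,k+1$ are bounded on $X$ by
$$2^{-k}\min\{1/(4K),\ t(\tau_k)/B(\tau_k)^2\}.$$
Then $\Psi=\sum_k\eta_k\psi_k$ is of class $C^\infty$. When $g(\tau,p)\le1/2$, only the indices with $\tau_k>\tau$ contribute to its derivatives at $p$. This gives (3). It also gives (2), because $t/B^2$ decreases.

It remains to prove (1). Near a point $p\in\Sigma$, all the $\psi_k$ are convex. Since $u\ne0$, the argument of $\chi$ is positive for large $k$, and then $\psi_k''(p)$ is positive definite. Outside $\Sigma$ we have $H_0''(p)\ge K^2|\hat p|^{-3}I$. For $|p|\le19$ this lower bound exceeds $1/(2K)>\|\Psi''(p)\|$, while for $|p|>19$ the function $\Psi$ vanishes. $\square$

For $i=0,1$, define a function $h_i$ on $E$ by
$$h_i(p,\sigma)=\frac{|\sigma|}K\,H_i\Bigl(\frac{Kp}\sigma\Bigr)\quad(\sigma\ne0),\qquad h_i(p,0)=|p|,$$
and put $\|a\|_i=\sup_{\xi\ne0}\langle\xi,a\rangle/h_i(\xi)$.

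**Lemma 5.2.** *Both $\|\cdot\|_0$ and $\|\cdot\|_1$ are norms with property (1) of Theorem 2.1, and $\|\cdot\|_1$ has property (2). The unit ball of $\|\cdot\|_i$ has support function $h_i$. In particular, in this norm,*
$$s(\hat p,\mathfrak B_\rho(c))=\langle\hat p,c\rangle+\rho H_i(p).\tag{5.1}$$

*Proof.* The function $h_i$ is even and positively homogeneous, and
$$|\xi|\le h_i(\xi)\le(1+161/K^2)|\xi|.$$
It equals $|\xi|$ outside the closed cone $\Omega=\{(p,\sigma):K|p|\le19|\sigma|\}$. On each of the half-spaces $\pm\sigma>0$ it is smooth and convex, being the perspective of a smooth convex function. So it is smooth and locally convex on $E\setminus\{0\}$, and by continuity it is convex on $E$. Thus $h_i$ is a norm, and $\|\cdot\|_i$ is its dual.

The Hessian of $h_i$ is bounded on the unit sphere. Hence $h_i$ has smoothness modulus of second order. By Lindenstrauss' duality theorem [10], the dual norm has convexity modulus of second order.

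By Lemma 5.1(1), for $\xi\ne0$ the form $h_1''(\xi)$ is positive definite on a closed hyperplane complementary to $\xi$, and $\xi$ lies in its kernel. Since $\langle\nabla h_1(\xi),\xi\rangle>0$, the Hessian
$$(h_1^2/2)''=\nabla h_1\otimes\nabla h_1+h_1h_1''$$
is positive definite at $\xi$. By the inverse function theorem, the duality map $\nabla(h_1^2/2)$ is a local $C^\infty$ diffeomorphism of $E\setminus\{0\}$. It is bijective, because $h_1$ is smooth and strictly convex and $E$ is reflexive. Its inverse is the gradient of $\|\cdot\|_1^2/2$, which is therefore of class $C^\infty$ away from $0$. $\square$

Put $K_1=\sqrt{K^2+400}$ and
$$C=\bigcap_{|p|=20}\{a\in E:\ |a+\hat p/K_1|\le1\}=\{(x,\lambda):\ K_1(|x|^2+\lambda^2)+40|x|+2K\lambda\le0\}.$$

**Lemma 5.3.** *Property (4) of Theorem 2.1 holds for both norms.*

*Proof.* The point $(0,-K/K_1)$ is an interior point and a center of symmetry of $C$. Nonzero points of $rC$ satisfy $K\lambda<-20|x|$, whereas points of $RA$ satisfy $K\lambda\ge-20|x|$. Thus $RA\cap rC=\{0\}$.

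The first of these inequalities also shows that $s(\cdot,C)=0$ on the open cone $\Omega_+=\{(p,\sigma):K|p|<20\sigma\}$. By central symmetry, $s(\cdot,C)$ is linear on $-\Omega_+$. Hence $f=h_i-s(\cdot,C)$ is convex on each of the cones $\pm\Omega_+$, and these cover $\Omega\setminus\{0\}$.

In Hilbert space, every nonempty intersection of unit balls is a summand of the unit ball (the generating property; see [2]). So $|\cdot|-s(\cdot,C)$ is convex, and it coincides with $f$ outside $\Omega$.

Thus $f$ is locally convex away from $0$, and by continuity it is convex on $E$. Being positively homogeneous, it is the support function of a weakly compact convex set $C'$. The closed convex set $C+C'$ has support function $h_i$, so it is the unit ball of $\|\cdot\|_i$. $\square$

## 6. Proof of Theorems 2.1 and 2.2

**Lemma 6.1.** *Let either $i=0$ and $R>0$, or $i=1$ and $R=1$. Suppose that a ball $\mathfrak B=\mathfrak B_\rho(c)$, $\rho>0$, of the norm $\|\cdot\|_i$ contains a point $a_0\in A$, and that $A\cap\operatorname{int}\mathfrak B=\emptyset$. Then:*

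1. *$a_0\ne0$;*
2. *the interior of the ball $\widetilde{\mathfrak B}=a_0+(R/\rho)(\mathfrak B-a_0)$ does not meet $A$.*

*Proof.* For finite $\tau$, put
$$F(\tau,p)=s(\hat p,\mathfrak B)+b(\tau,p),\qquad m(\tau)=\min_{p\in Q}F(\tau,p).$$
Define $\widetilde F$ and $\widetilde m$ in the same way for $\widetilde{\mathfrak B}$. The term $t(\tau)|p|^2/36$ makes $F$ and $\widetilde F$ strongly convex in $p$. So the minimizers $p_\tau$ and $\widetilde p_\tau$ are unique and depend continuously on $\tau$, as do $m$ and $\widetilde m$.

Apply the minimax theorem [12] on the weakly compact convex sets $\mathfrak B$ and $Q$ to the function $\langle\hat p,a\rangle+b(\tau,p)$, which is continuous, affine in $a$, and convex in $p$. It gives $m(\tau)=\max_{\mathfrak B}\varphi_\tau$. Since $\varphi$ is continuous and strictly increasing in the last coordinate,
$$A\cap\operatorname{int}\mathfrak B=\emptyset\iff\varphi\le0\text{ on }\mathfrak B\iff m(\tau)\le0\text{ for all }\tau\in[1,\infty).\tag{6.1}$$
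The same holds for $\widetilde{\mathfrak B}$.

(1) Suppose that $a_0=0$. Then the function $\Phi(p)=s(\hat p,\mathfrak B)$ is nonnegative on $X$. By (6.1), for every $n\in\mathbb N$,
$$\Phi(p_n)+t(n)g(n,p_n)\le0.$$
Hence $g(n,p_n)\le0$ and $\Phi(p_n)\le t(n)\to0$. A nonnegative function whose gradient has Lipschitz constant $\ell$ satisfies $|\nabla\Phi|^2\le2\ell\Phi$. So $\nabla\Phi(p_n)\to0$, and by (5.1) the sequence $\nabla H_i(p_n)$ converges in norm.

Since $p_n\in O$, Lemmas 3.3(2) and 5.1(3) give
$$\nabla H_i(p_n)=\frac8K\,\nabla G(p_n)+o(1).$$
By (3.1), the unit vectors $z(p_n)$ converge in norm. On the other hand, $\operatorname{dist}(p_n,L_n)\to0$ by Lemma 4.1(2). Lemma 3.2 then gives $\operatorname{dist}(z(p_n),V_n)\to0$. Thus $z(p_n)$ tends weakly to $0$, a contradiction.

(2) We first prove the following assertion:

$(*)$ *If $\partial_\tau b(\tau,p)=0$ at $p=\widetilde p_\tau$, then $\tau$ is a strict local maximum point of $\widetilde m$.*

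By Lemmas 4.2 and 4.1, we have $|g(\tau,p)|\le1/2$ and $p\in O\subset\operatorname{int}Q$. Hence $\nabla_p\widetilde F(\tau,p)=0$. Let $w=w(\tau,p)$. By Lemmas 3.3(2) and 4.1(3), $H_0(p+\delta w/2)$ is affine near $\delta=0$. If $i=1$, then $R=1$, and by Lemma 5.1(2) the term $\Psi(p+\delta w/2)$ contributes at most
$$\|\Psi''(p)\|\,|w|^2/8\le t(\tau)/8$$
to the coefficient of $\delta^2$. In both cases, (5.1) and (4.4) give
$$\widetilde m(\tau+\delta)\le\widetilde F(\tau+\delta,p+\delta w/2)\le\widetilde m(\tau)-t(\tau)\delta^2+o(\delta^2).$$
This proves $(*)$.

The point $a_0$ lies in $\partial A\setminus\{0\}$. By Lemma 4.3(2), $\varphi_{\tau_0}(a_0)=0$ for some finite $\tau_0$. Write $p^0=p_{\tau_0}$. We have
$$0=\varphi_{\tau_0}(a_0)\le\langle\hat p^0,a_0\rangle+b(\tau_0,p^0)\le F(\tau_0,p^0)=m(\tau_0)\le0.$$
Thus $m(\tau_0)=0$, and $\hat p^0$ attains its maximum over $\mathfrak B$ at $a_0$. It does so over $\widetilde{\mathfrak B}$ as well, whence $\widetilde F(\tau_0,p^0)=0$. Since $\widetilde m(\tau_0)\ge\varphi_{\tau_0}(a_0)=0$, we obtain
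$$\widetilde m(\tau_0)=0,\qquad\widetilde p_{\tau_0}=p^0.$$

Next, $F(\tau,p_\tau)\le0\le F(\tau_0,p_\tau)$, so $b(\tau,p_\tau)\le b(\tau_0,p_\tau)$ for all $\tau$. Apply the mean value theorem and let $\tau\to\tau_0$. We find that $\partial_\tau b(\tau_0,p^0)\le0$, with equality if $\tau_0>1$.

It follows that $\tau_0$ is a strict local maximum point of $\widetilde m$. If the derivative vanishes, this is $(*)$. Otherwise $\tau_0=1$, and it follows from $\widetilde m(\tau)\le\widetilde F(\tau,p^0)$.

Suppose that $\widetilde m(\tau')>0$ for some $\tau'$. The minimum of $\widetilde m$ on the segment with endpoints $\tau_0$ and $\tau'$ is negative, so it is attained at an interior point $\tau''$. The function $\widetilde F(\cdot,\widetilde p_{\tau''})$ majorizes $\widetilde m$ and agrees with it at $\tau''$. It therefore has a local minimum there, and $\partial_\tau b(\tau'',\widetilde p_{\tau''})=0$. By $(*)$, $\tau''$ is a strict local maximum point of $\widetilde m$, which is impossible. Hence $\widetilde m\le0$, and (6.1) gives assertion (2). $\square$

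*Proof of Theorems 2.1 and 2.2.* We use $\|\cdot\|_1$ for Theorem 2.1 and $\|\cdot\|_0$ for Theorem 2.2. Lemmas 5.2 and 5.3 give the required properties of the norms and of $C$. By construction, $A$ is a Lipschitz epigraph. Lemma 4.3(3) shows that $T(0,A)$ is nonconvex, and Lemma 6.1(1) shows that $N(0,A)=\{0\}$ in both norms.

We check prox-regularity. Let $i$ and $R$ be as in Lemma 6.1, and write $\|\cdot\|$ for $\|\cdot\|_i$. Let $a\in A$ and $v\in N(a,A)$ with $\|v\|<1$. The case $v=0$ is trivial, so assume that $v\ne0$. By Lemma 6.1(2), the open ball of radius $R$ centered at $a+Rv/\|v\|$ misses $A$. If $a'\in A$ and $\|a+Rv-a'\|\le R\|v\|$, then
$$R\le\Bigl\|a+\frac{Rv}{\|v\|}-a'\Bigr\|\le R(1-\|v\|)+\|a+Rv-a'\|\le R.$$
By strict convexity, $a'=a$. So $A$ is uniformly $R$-prox-regular.

For $i=0$ this holds for all $R>0$. In a uniformly convex space, every point at distance less than $R$ from a closed uniformly $R$-prox-regular set has a unique nearest point in it [8, Theorem 5.1]. Hence $A$ is a Chebyshev sun in the norm $\|\cdot\|_0$.

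Finally, let $0<r<R$ be arbitrary. In either norm, $RA$ is uniformly $R$-prox-regular and $rC$ is a summand of $\mathfrak B_r$, by homothety. If $\operatorname{int}rC\subset\operatorname{int}\mathfrak B\subset E\setminus RA$, then the ball $R^{-1}\mathfrak B$ contains $0$ and its interior misses $A$. This contradicts Lemma 6.1(1). $\square$

**Remark 6.1.** The sets $A$ and $C$ cannot be separated by a smooth hypersurface either, even locally. Let $f$ be Fréchet differentiable at $0$, with $f\ge0$ on $A$ and $f\le0$ on $C$ near $0$. Then $f'(0)$ is nonpositive on $C$. By Lemma 4.3(3), it is nonnegative at $(0,-\kappa/K)$, which is a positive multiple of an interior point of $C$. Hence $f'(0)=0$.

**Remark 6.2.** In uniformly convex and uniformly smooth spaces, the proximal and Mordukhovich normal cones of a prox-regular set agree [4]. This also fails in the space of Theorem 2.1. The Lipschitz function $\alpha$ has Fréchet subgradients on a dense subset of $X$, and they are uniformly bounded. Their weak limits give a nonzero Mordukhovich normal to $A$ at $0$, whereas $N(0,A)=\{0\}$.

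## REFERENCES

1. M. V. Balashov and G. E. Ivanov, "Weakly convex and proximally smooth sets in Banach spaces," *Izv. Math.*, **73**, No. 3, 455–499 (2009).
2. M. V. Balashov and E. S. Polovinkin, "$M$-strongly convex subsets and their generating sets," *Sb. Math.*, **191**, No. 1, 25–60 (2000).
3. F. Bernard, L. Thibault, and N. Zlateva, "Characterizations of prox-regular sets in uniformly convex Banach spaces," *J. Convex Anal.*, **13**, 525–559 (2006).
4. F. Bernard, L. Thibault, and N. Zlateva, "Prox-regular sets and epigraphs in uniformly convex Banach spaces: Various regularities and other properties," *Trans. Am. Math. Soc.*, **363**, 2211–2247 (2011).
5. F. H. Clarke, R. J. Stern, and P. R. Wolenski, "Proximal smoothness and the lower-$C^2$ property," *J. Convex Anal.*, **2**, 117–144 (1995).
6. H. Federer, "Curvature measures," *Trans. Am. Math. Soc.*, **93**, 418–491 (1959).
7. G. E. Ivanov, *Weakly Convex Sets and Functions. Theory and Applications* [in Russian], Fizmatlit, Moscow (2006).
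8. G. E. Ivanov and M. S. Lopushanski, "A separation theorem for nonconvex sets and its applications," *J. Math. Sci.*, **245** (2020).
9. J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, **55**, 257–266 (1986).
10. J. Lindenstrauss, "On the modulus of smoothness and divergent series in Banach spaces," *Michigan Math. J.*, **10**, 241–252 (1963).
11. M. S. Lopushanski, "Normal regularity of weakly convex sets in asymmetric normed spaces," *J. Convex Anal.*, **25**, No. 3, 737–758 (2018).
12. M. Sion, "On general minimax theorems," *Pacific J. Math.*, **8**, 171–176 (1958).
13. J.-P. Vial, "Strong and weak convexity of sets and functions," *Math. Oper. Res.*, **8**, No. 2, 231–259 (1983).
14. L. P. Vlasov, "Approximative properties of sets in normed linear spaces," *Russ. Math. Surv.*, **28**, No. 6, 1–66 (1973).
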